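# Signature payoffs on non-geometric rough paths: what they approximate and what they price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which continuous payoffs of at most exponential growth can be approximated by linear functionals of the time-augmented signature, on the separable space of non-geometric $p$-rough paths with $2<p<3$. Uniform approximation on all compact sets is possible if and only if inserting Itô Brownian noise into a pause of the path leaves the expected payoff unchanged. On paths with non-decreasing bracket, this says that the expected payoff in Bachelier models with arbitrary piecewise constant drift and volatility does not depend on the volatility. Among Itô processes with bounded coefficients, it is also the exact condition for the price to be a function of the expected Itô signature. The approximating sequence is explicit and does not depend on the model.

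## 1. Introduction

Path-dependent derivatives seldom have closed-form prices, and each of them must be revalued whenever the model changes. Signature pricing [Arr18, LNA20] separates the contract from the model. The payoff $F$ is approximated once by a *signature payoff* $\langle\pi,\hat{\mathbf X}\rangle$, a finite linear combination of iterated integrals of $\hat X_t=(t,X_t)$. In any model, the price is then read off from the expected signature:
$$\mathbb E[F(\mathbf X)]\approx\langle\pi,\mathbb E[\hat{\mathbf X}]\rangle. \tag{1.1}$$

For Stratonovich integrals this method is well founded. Signature payoffs form an algebra, so they approximate every continuous payoff on compact sets [CPS25]. Under a growth condition, the expected signature also determines the law [CL16].

Gains from trading, however, are Itô integrals. These lead to non-geometric rough paths, on which signature payoffs no longer form an algebra. Benth, Harang and Straum [BHS24] recover universality by using polynomials in the signature. Ceylan, Kwossek and Prömel [CKP26] add the quadratic variation to the path, and Ali and Feng [AF25] pass to the branched signature. All three enlarge the set of features.

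A second line of work fixes the volatility instead. Density for Brownian motion follows from the Wiener chaos expansion, see [CFL+26]. Guo, Wang and Zhang [GWZ26] show that discretized Itô signature payoffs are tradable, and obtain universality after a change of variables that makes the diffusion matrix constant.

These results leave open what the Itô signature payoffs themselves can approximate when the volatility is unknown. They cannot approximate everything, since all martingales with bounded volatility have the same expected Itô signature. In this article we identify their closure.

### 1.1. Main ideas and contribution

We work in any dimension, with $2<p<3$, on the separable rough path space of Definition 2.1. Payoffs are assumed *tempered*: continuous in $p$-variation and of at most exponential growth (Definition 2.3). For a tempered payoff $F$ on rough paths with non-decreasing bracket, Theorems 3.7 and 4.2 show that the following are equivalent.

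1. $F$ is a limit of signature payoffs, uniformly on every compact set.
2. For one sequence $\pi_n$, formula (1.1) becomes exact in the limit for every Itô process with bounded coefficients.
3. Any two such processes with the same expected Itô signature give $F$ the same price.
4. For $dX=b_t\,dt+\sigma_t\,dW$ with deterministic step functions $b$ and $\sigma$, the value $\mathbb E[F(\mathbf X)]$ does not depend on $\sigma$.

Sensitivity to volatility is therefore the only obstruction to signature pricing in this setting. Theorem 3.7 also describes the closure when the bracket is unrestricted. As a complement, Theorem 4.3 identifies the information carried by the expected Itô signature under a volatility cap.

The difficult implication is from 4 to 1. Its hypothesis involves only Gaussian models and no smoothness, while its conclusion is pathwise. The Stone–Weierstrass theorem is not available, and we replace it by three steps.

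- Invariance under noise forces $F$ to be an entire function on polygonal paths, with bounds independent of the number of sides. Random polygons then transfer this regularity to the bracket and the area.
- We replace a small increment of a rough path by a Brownian bridge whose volatility *is that increment*, followed by a pure area. The expected payoff is then affine in the increment, up to an error of third order. These errors are summable because $p<3$.
- Averaging the resulting multi-affine function over a uniformly sampled partition gives a signature payoff.

Several ingredients have classical ancestors. For payoffs that depend only on the terminal price and the realized variance, the result corresponds to expansions in heat polynomials [RW59]. The first step is a path-space relative of the time analyticity of ancient solutions of the heat equation [Zha20]. Our growth gauge and its Gaussian integrability are adapted from Cass, Litterer and Lyons [CLL13]. The last step is in the spirit of Bernstein polynomials and of signature inversion [LX18].

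### 1.2. Organization of the paper

Section 2 collects what we need on rough paths and signatures. Section 3 proves the approximation theorem. Section 4 turns it into a statement on prices, and Section 5 applies it to specific derivatives. Section 6 lists what remains open.

### 1.3. Notation

We fix $d\ge1$, $p\in(2,3)$ and $\alpha\in(1/p,1/2)$, and normalize the maturity to $1$. Put $\triangle=\{(s,t):0\le s\le t\le1\}$. Sums over a partition $D$ run over its intervals $[s,t]$, and $|D|$ is its mesh. The length of a path $h$ is $|h|_1$. For symmetric matrices, $\ge$ is the semidefinite order. Constants $C$ may change from line to line. They never depend on the number of intervals in a partition.

## 2. Basics of rough paths and signatures

### 2.1. Non-geometric rough paths

Let $G$ be the group of triples $g=(1,x,M)$, with $x\in\mathbb R^d$ and $M\in\mathbb R^{d\times d}$, under the product
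$$(1,x,M)(1,x',M')=(1,x+x',M+M'+x\otimes x').$$
The gauge $\|g\|=\max(|x|,\sqrt{2|M|})$ satisfies $\|gg'\|\le\|g\|+\|g'\|$.

**Definition 2.1.** Let $\mathscr V$ be the set of continuous maps $\mathbf X=(1,X,\mathbb X):\triangle\to G$ that satisfy Chen's identity $\mathbf X_{s,t}=\mathbf X_{s,r}\mathbf X_{r,t}$ and
$$m_{\mathbf X}(\delta):=\sup_{|D|\le\delta}\sum_D\|\mathbf X_{s,t}\|^p\longrightarrow0\qquad(\delta\to0).$$
It carries the $p$-variation metric
$$\sup_D\Big(\sum_D|X_{s,t}-Y_{s,t}|^p\Big)^{1/p}+\sup_D\Big(\sum_D|\mathbb X_{s,t}-\mathbb Y_{s,t}|^{p/2}\Big)^{2/p}.$$
The *bracket* is the additive function $[\mathbf X]_{s,t}=X_{s,t}\otimes X_{s,t}-2\operatorname{Sym}\mathbb X_{s,t}$. We write $\mathscr V_+$ for the closed subset on which $[\mathbf X]_{s,t}\ge0$ for all $s\le t$.

The space $\mathscr V$ is separable and contains all $q$-rough paths with $2\le q<p$. Its elements with zero bracket are the geometric rough paths [FV10, Theorem 8.22]. Itô lifts of continuous semimartingales lie in $\mathscr V_+$, and their bracket is the quadratic variation.

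Let $\omega_{\mathbf X}(J)=\sup_D\sum_D\|\mathbf X_{s,t}\|^p$, where $D$ runs over the partitions of an interval $J$. This is continuous in $J$. Put $\|\mathbf X\|_p=\omega_{\mathbf X}([0,1])^{1/p}$ and $X_t=X_{0,t}$. The constant rough path is denoted by $\mathbf 1$.

We write $\mathbf X[J\leftarrow\mathbf Y]$ for the rough path that keeps the increments of $\mathbf X$ outside $J$ and runs through $\mathbf Y$, affinely reparametrized, during $J$.

**Lemma 2.2.** *We have $\mathbf X^n\to\mathbf X$ in $\mathscr V$ if and only if $\mathbf X^n\to\mathbf X$ uniformly on $\triangle$ and $\lim_{\delta\to0}\limsup_nm_{\mathbf X^n}(\delta)=0$.*

*Proof.* Convergence in $\mathscr V$ gives uniform convergence and $m_{\mathbf X^n}(\delta)\le Cm_{\mathbf X}(\delta)+o(1)$. Conversely, a partition has at most $1/\delta$ intervals longer than $\delta$, and uniform convergence handles these. The other intervals contribute at most $C(m_{\mathbf X^n}(\delta)+m_{\mathbf X}(\delta))$ to the sums defining the metric. ∎

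We shall use three consequences.

- On a Hölder ball $\{\|\mathbf X_{s,t}\|\le R|t-s|^\alpha\}$, uniform convergence implies convergence in $\mathscr V$. In particular, the ball is compact.
- The map $(\mathbf X,\mathbf Y)\mapsto\mathbf X[J\leftarrow\mathbf Y]$ is continuous.
- If $\mathbf X^n\to\mathbf X$ and the time changes $\lambda_n$ converge uniformly to the identity, then $\mathbf X^n\circ\lambda_n\to\mathbf X$.

### 2.2. Signatures

For a word $w$ in the *price letters* $1,\dots,d$, Lyons' extension theorem defines $\langle w,\mathbf X_{s,t}\rangle$. It is continuous in $(\mathbf X,s,t)$ and bounded by $C_w\,\omega_{\mathbf X}([s,t])^{|w|/p}$ [LCL07, Theorems 3.7 and 3.10].

We use the letter $0$ for time. If $w_0,\dots,w_n$ are possibly empty words in the price letters, set
$$\langle w_00w_10\cdots0w_n,\hat{\mathbf X}_{s,t}\rangle=\int_{s<t_1<\dots<t_n<t}\ \prod_{i=0}^n\langle w_i,\mathbf X_{t_i,t_{i+1}}\rangle\,dt_1\cdots dt_n, \tag{2.1}$$
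where $t_0=s$ and $t_{n+1}=t$.

This satisfies Chen's identity and has finite $p$-variation. Its first two levels form the time-augmented rough path of [BHS24, Section 2]. By uniqueness in the extension theorem, it is the signature of that rough path. For the Itô lift of a semimartingale, it consists of the iterated Itô integrals of $(t,X_t)$ [CKP26, Section 4].

We abbreviate $\hat{\mathbf X}=\hat{\mathbf X}_{0,1}$. A *signature payoff* is a map $\mathbf X\mapsto\langle\pi,\hat{\mathbf X}\rangle$, where $\pi$ is a weighted word, that is, a finite linear combination of words.

### 2.3. Tempered payoffs

From now on, $\mathcal E$ denotes either $\mathscr V$ or $\mathscr V_+$. We measure growth by the truncated $p$-variation
$$\Psi(\mathbf X)=\sup_D\sum_D\min(\|\mathbf X_{s,t}\|^p,1)\le\|\mathbf X\|_p^p.$$
It is lower semicontinuous and invariant under time changes. Applying a linear map to $\mathbf X$ increases it by at most a constant factor.

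**Definition 2.3.** A continuous function $F$ on $\mathcal E$ is *tempered* if $\|F\|_c:=\sup_{\mathcal E}|F|e^{-c\Psi}$ is finite for some $c>0$.

**Lemma 2.4.**

*(a) For adjacent intervals $J$ and $J'$,*
$$\Psi(\mathbf X|_J)+\Psi(\mathbf X|_{J'})\le\Psi(\mathbf X|_{J\cup J'})\le\Psi(\mathbf X|_J)+\Psi(\mathbf X|_{J'})+1.$$

*(b) $\|\mathbf X\|_p\le1+\Psi(\mathbf X)$.*

*(c) Let $h$ and $k$ be continuous paths of finite length. Obtain $\mathbf X'$ by translating $\mathbf X$ by $h$, with Riemann–Stieltjes cross integrals, and adding the increments of $k$ to the second level. Then $\Psi(\mathbf X')\le C(\Psi(\mathbf X)+|h|_1+|k|_1)$.*

*(d) If $\mathbf X$ and $\mathbf Y$ have the same increment over each interval $J_i$ of a partition, then*
$$\Psi(\mathbf Y)\le C\Big(\Psi(\mathbf X)+\sum_i\Psi(\mathbf Y|_{J_i})\Big),\qquad m_{\mathbf Y}(\delta)\le C\Big(m_{\mathbf X}(\delta)+\sum_i\omega_{\mathbf Y}(J_i)\Big).$$

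*Proof.* (a) Partitions of $J$ and $J'$ can be joined. Conversely, at most one interval of a partition of $J\cup J'$ straddles the common endpoint.

(b) Cut $[0,1]$ into $n$ intervals with $\omega_{\mathbf X}=1$ and a last one with $\omega_{\mathbf X}\le1$. On each of the first $n$ we have $\Psi=1$, so $n\le\Psi(\mathbf X)$. Minkowski's inequality gives $\|\mathbf X\|_p\le n+1$.

(c) We have
$$\|\mathbf X'_{s,t}\|\le C\Big(\max_{r\in[s,t]}\|\mathbf X_{s,r}\|+|h|_{1;[s,t]}+|k|_{1;[s,t]}^{1/2}\Big).$$
Now sum, using $\min(a^p,1)\le\min(a,a^2)$.

(d) Cut each interval $[s,t]$ at the first and last grid points that it contains, if there are any. The middle increment is an increment of $\mathbf X$, and each remaining piece lies in a single $J_i$. ∎

By (b), every continuous payoff bounded by $Ce^{C\|\mathbf X\|_p}$ is tempered. This includes the payoffs $f(\langle\pi_1,\hat{\mathbf X}\rangle,\dots,\langle\pi_n,\hat{\mathbf X}\rangle)$ studied in [BHS24], whenever $f$ is continuous and of polynomial growth.

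Let $\mathbf W$ be the Stratonovich lift of a standard Brownian motion $W$. For $n$ a power of $2$, let $\mathbf W^n$ be the lift of its polygonal interpolation with $n$ equal steps. Almost surely, $\mathbf W^n\to\mathbf W$ in the $\alpha$-Hölder rough path metric [FH20, Proposition 3.6].

**Lemma 2.5.** *For every $c>0$, both $\sup_n\mathbb Ee^{c\Psi(\mathbf W^n)}$ and $\mathbb Ee^{c\Psi(\mathbf W)}$ are finite.*

*Proof.* We follow [CLL13]. Choose $a$ such that $\mathbb P(\Psi(\mathbf W^n)\le a)\ge1/2$ for all $n$. The polygon is a linear function of a standard Gaussian vector. Moving that vector by a distance $r$ translates the polygon by a path of length at most $r$. Lemma 2.4(c) and the Gaussian isoperimetric inequality give
$$\mathbb P\big(\Psi(\mathbf W^n)>C(a+r)\big)\le e^{-r^2/2}.$$
Fatou's lemma gives the claim for $\mathbf W$. ∎

## 3. Functional approximation with signature payoffs

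### 3.1. Volatility-neutral payoffs

Call a symmetric matrix $\theta$ *admissible* if $\mathcal E=\mathscr V$, or if $\mathcal E=\mathscr V_+$ and $\theta\ge0$. To *add the bracket* $\theta$ to a rough path means to subtract $\theta(t-s)/2$ from its second level.

For $x\in\mathbb R^d$, $\Sigma\ge0$ and admissible $\theta$, let $\mathbf B(x,\Sigma,\theta)$ be the Stratonovich lift of $xt+\Sigma^{1/2}W_t$ with the bracket $\theta$ added. The Itô lift corresponds to $\theta=\Sigma$. By Lemmas 2.4 and 2.5, tempered payoffs are integrable along these paths.

**Definition 3.1.** A tempered payoff $F$ is *volatility-neutral*, or simply *neutral*, if
$$\mathbb E\,F\big(\mathbf X[J\leftarrow\mathbf B(0,\Gamma,\Gamma)]\big)=F\big(\mathbf X[J\leftarrow\mathbf 1]\big) \tag{3.1}$$
for every $\mathbf X\in\mathcal E$, every interval $J$ and every $\Gamma\ge0$.

Let $\mathcal N_c$ be the space of complex-valued neutral payoffs with finite norm $\|\cdot\|_c$. A complex measure $\mu$ on $\mathcal E$ with $\int e^{c\Psi}d|\mu|<\infty$ defines an element of the dual $\mathcal N_c^*$. Let $\mathcal M_c$ be the closure of these elements.

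Norms of measures are always taken in $\mathcal N_c^*$, and can be much smaller than total variation norms. Constants may depend on $c$.

**Lemma 3.2.** *Let $F\in\mathcal N_c$ and $\mathbf X\in\mathcal E$, and let $J_1,\dots,J_m$ be non-overlapping intervals. The expression*
$$(\mu_1\otimes\dots\otimes\mu_m)F(\mathbf X)=\int F\big(\mathbf X[J_1\leftarrow\mathbf Y_1]\cdots[J_m\leftarrow\mathbf Y_m]\big)\prod_j\mu_j(d\mathbf Y_j)$$
*extends to a multilinear form on $\mathcal M_c^m$, and*
$$|(\mu_1\otimes\dots\otimes\mu_m)F(\mathbf X)|\le\|F\|_c\,e^{c\Psi(\mathbf X)}\prod_j\big(e^{2c}\|\mu_j\|\big). \tag{3.2}$$

*Proof.* The integrand is continuous, and neutral in each $\mathbf Y_j$. By Lemma 2.4(a) it is bounded by $K\exp(c\sum_j\Psi(\mathbf Y_j))$, where $K=\|F\|_ce^{c\Psi(\mathbf X)+2cm}$.

Integrating out the last variable gives a function of the same kind, with $K$ replaced by $K\|\mu_m\|$. Indeed, continuity and neutrality in the other variables survive by dominated convergence and Fubini's theorem. Iteration proves (3.2) for measures, and the form extends by continuity. ∎

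If the $J_j$ cover $[0,1]$, this expression does not depend on $\mathbf X$, and $\mu_1\otimes\dots\otimes\mu_m$ is itself an element of $\mathcal M_c$.

We shall also use the following observation. Let $\mu_z\in\mathcal M_c$ be given for $z$ in a subset of $\mathbb R^r$ with non-empty interior. Suppose that each function $z\mapsto\mu_z(u)$ has an entire extension, and that these extensions are locally bounded, uniformly over $\|u\|_c\le1$. By Cauchy's estimates, $z\mapsto\mu_z$ is then entire with values in $\mathcal N_c^*$. By the identity theorem, its values and derivatives lie in $\mathcal M_c$.

### 3.2. Regularity of neutral payoffs

In this subsection we fix $u\in\mathcal N_c$ and write
$$H(x,\Sigma,\theta)=\mathbb E\,u(\mathbf B(x,\Sigma,\theta)).$$
For admissible $\theta$, let $u_\theta(\mathbf Y)$ be the value of $u$ at $\mathbf Y$ with the bracket $\theta$ added. We first show that noise may be superimposed on a drift and a bracket.

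**Lemma 3.3.** *For admissible $\theta$ and $\Gamma\ge0$,*
$$H(x,\Gamma,\theta+\Gamma)=H(x,0,\theta). \tag{3.3}$$
*Moreover, $u_\theta$ is neutral, and $\|u_\theta\|_{c'}\le e^{c'|\theta|}\|u\|_c$ for some $c'$ depending only on $c,p,d$.*

*Proof.* Cut $[0,1]$ into $2n$ equal intervals. Let $a_n$ start at $0$, with slope $2$ on the odd intervals and slope $0$ on the even ones. Put $b_n(t)=2t-a_n(t)$. Let $\mathbf Z^n$ be the Stratonovich lift of $xa_n+\Gamma^{1/2}W\circ b_n$, modified at the second level so that its bracket is $\theta a_n+\Gamma b_n$.

On the odd intervals, $\mathbf Z^n$ is deterministic and does not involve $\Gamma$. On the even intervals it consists of independent copies of $\mathbf B(0,\Gamma/n,\Gamma/n)$. Applying (3.1) $n$ times shows that $\mathbb Eu(\mathbf Z^n)$ does not depend on $\Gamma$.

The functions $a_n,b_n$ are $2$-Lipschitz and converge uniformly to the identity. Hence, almost surely, $\mathbf Z^n$ stays in an $\alpha$-Hölder ball and converges uniformly to $\mathbf B(x,\Gamma,\theta+\Gamma)$. For the cross integrals this uses $\int W\circ b_n\,da_n\to\int W\,dt$. By Lemma 2.4(c), $\Psi(\mathbf Z^n)\le C(1+\Psi(\mathbf W))$ with $C$ independent of $n$. Dominated convergence gives (3.3).

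Neutrality of $u_\theta$ follows by applying (3.3), with $x=0$ and bracket $|J|\theta$, to the neutral payoffs $\mathbf Y\mapsto u(\mathbf X[J\leftarrow\mathbf Y])$. The norm bound follows from Lemma 2.4(c). ∎

**Lemma 3.4.** *Let $P(z_1,\dots,z_n)$ be the value of $u$ at the geometric lift of the polygon with increments $z_j\in\mathbb R^d$ over $n$ equal intervals. Then $P$ extends to an entire function, and*
$$|\partial^\gamma P(0)|\le C^{|\gamma|}\|u\|_c \tag{3.4}$$
*for all multi-indices $\gamma$, with $C$ independent of $n$ and $u$.*

*Proof.* First let $n=1$. For any integer $m\ge1$, (3.3) and the Cameron–Martin formula give
$$P(z)=\mathbb E\Big[u\big(\mathbf B(0,m\,\mathrm{Id},m\,\mathrm{Id})\big)\exp\Big(\frac{z\cdot W_1}{\sqrt m}-\frac{z\cdot z}{2m}\Big)\Big].$$
The right-hand side is entire in $z\in\mathbb C^d$. The exponential has $L^2$ norm $e^{|z|^2/2m}$.

The rough path in this formula is a concatenation of $m$ independent copies of $\mathbf B(0,\mathrm{Id},\mathrm{Id})$. By Lemmas 2.4 and 2.5, the first factor therefore has $L^2$ norm at most $C^m\|u\|_c$. Taking $m=1+\lfloor|z|\rfloor$ yields
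$$|P(z)|\le Ce^{C|z|}\|u\|_c.$$
Cauchy's estimate on the polydisc with radii $\gamma_1,\dots,\gamma_d$ gives (3.4).

Thus evaluation on straight lines extends to an entire map $z\mapsto\mu_z\in\mathcal M_c$, whose derivative of order $\gamma$ at $0$ has norm at most $C^{|\gamma|}$. For general $n$, we have $P=(\mu_{z_1}\otimes\dots\otimes\mu_{z_n})u$, which is entire.

In $\partial^\gamma P(0)$, at most $|\gamma|$ intervals carry a derivative, and the path is constant on all the others. Apply (3.2) with $\mathbf X=\mathbf 1$, using only the intervals that carry a derivative. ∎

For an antisymmetric matrix $A$, the *pure area path* has increments $(1,0,A(t-s))$. Let $Q(A)$ be the value of $u$ on this path.

**Lemma 3.5.**

*(a) There is an entire function $U(x,S)$ of $x\in\mathbb C^d$ and a complex symmetric matrix $S$ such that*
$$|U(x,S)|\le Ce^{C(|x|+|S|)}\|u\|_c$$
*and*
$$H(x,\Sigma,\theta)=U\big(x,\tfrac12(\Sigma-\theta)\big) \tag{3.5}$$
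*for all real $x$, all $\Sigma\ge0$ and all admissible $\theta\le\mathrm{Id}$.*

*(b) $Q$ extends to an entire function, with $|Q(A)|\le e^{C(1+|A|)^2}\|u\|_c$.*

*Proof.* (a) Fix an admissible $\theta$, and let $P$ be the function of Lemma 3.4 for the neutral payoff $u_\theta$. Take independent Gaussian increments $\xi_j$ with mean $x/n$ and covariance $\Sigma/n$. By (3.4), the Taylor series of $P$ may be integrated term by term:
$$\mathbb EP(\xi_1,\dots,\xi_n)=\prod_{j=1}^n\exp\Big(\frac{x\cdot\nabla_j}n+\frac{\nabla_j\cdot\Sigma\nabla_j}{2n}\Big)P(0).$$
Again by (3.4), the right-hand side converges absolutely for complex $(x,\Sigma)$. It is bounded by $e^{C(|x|+|\Sigma|)}\|u_\theta\|_{c'}$, uniformly in $n$.

For real $x$ and $\Sigma\ge0$, the left-hand side tends to $H(x,\Sigma,\theta)$ along powers of $2$. This follows from $\mathbf W^n\to\mathbf W$, with uniform integrability supplied by Lemmas 2.4(c) and 2.5. By Vitali's theorem, $H(\cdot,\cdot,\theta)$ has an entire extension with the same bound.

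We claim that
$$H(x,\Sigma+\Gamma,\theta+\Gamma)=H(x,\Sigma,\theta)\qquad(\Sigma,\Gamma\ge0). \tag{3.6}$$
Suppose first that $\mathcal E=\mathscr V$, or that $\theta$ is positive definite. For small $\Sigma\ge0$, the matrix $\theta-\Sigma$ is admissible, and by (3.3) both sides equal $H(x,0,\theta-\Sigma)$. Analyticity extends the identity to all $\Sigma$. The remaining case of a singular $\theta\ge0$ follows by continuity in $\theta$.

Now set $U(x,S)=H(x,\mathrm{Id}+2S,\mathrm{Id})$, and take $\Gamma=\mathrm{Id}-\theta$ in (3.6).

(b) The rectangle with sides $a,b,-a,-b$ has total increment $(1,0,a\otimes b-b\otimes a)$. Concatenate the rectangles with $a=A_{kl}e_k$ and $b=e_l$, for $k<l$. This gives a loop with total increment $(1,0,A)$, whose sides $z_1(A),\dots,z_r(A)$ are affine in $A$.

Run through $n$ copies of this loop, the $j$-th scaled by $\epsilon_j/\sqrt n$, where the $\epsilon_j$ are independent fair signs. For every choice of signs, the lifts stay in a fixed $\frac12$-Hölder ball and converge uniformly to the pure area path. So the expected value of $u$ on this polygon tends to $Q(A)$.

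With $P$ now taken for $u$ and $nr$ sides, that expected value equals
$$\prod_{j=1}^n\cosh\Big(n^{-1/2}\sum_{l=1}^rz_l(A)\cdot\nabla_{j,l}\Big)P(0).$$
This is entire in $A$. By (3.4), it is bounded by
$$\cosh\big(C(1+|A|)/\sqrt n\big)^n\|u\|_c\le e^{C^2(1+|A|)^2/2}\|u\|_c.$$
Vitali's theorem concludes the proof. ∎

### 3.3. An almost affine interpolation

Both $U$ and $Q$ are linear in $u$. By the observation after Lemma 3.2, we may regard them as entire maps into $\mathcal M_c$. At the origin, both equal $\mathrm{ev}$, the evaluation at $\mathbf 1$.

Write $g=(1,x,S+A)$, with $S$ symmetric and $A$ antisymmetric. Using the two halves of $[0,1]$ as intervals in Lemma 3.2, define
$$\tau_g=\mathrm{ev}\otimes\mathrm{ev}+U'(0)(x,S)\otimes\mathrm{ev}+\mathrm{ev}\otimes Q'(0)A=:\sum_{|w|\le2}\langle w,g\rangle D_w. \tag{3.7}$$
The sum runs over words in the price letters, and defines the functionals $D_w\in\mathcal M_c$.

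These functionals are ordinary sensitivities. Let $\mathbf L(x,S,A)$ be the deterministic path $\mathbf B(x,0,-2S)$ followed by the pure area path of $A$. Then $\tau_g(u)$ is the first-order Taylor polynomial of $u(\mathbf L(x,S,A))$ at the origin. When $\mathcal E=\mathscr V_+$, the derivative is taken within the cone $S\le0$.

Suppose now that $\theta=x\otimes x-2S$ is admissible, as it is for every increment of a path in $\mathcal E$. With $W$ a scalar Brownian motion, let
$$\beta^y_t=W_t+t(y-W_1)$$
be the Brownian bridge from $0$ to $y$. Let $\mathbf Z^y$ be the geometric lift of $x\beta^y$, with the bracket $\theta$ added.

Define $\mathbf Z_g$ as $\mathbf Z^1$ followed by the pure area path of $A$, and let $\nu_g$ be its law. The total increment of $\mathbf Z^1$ is $(1,x,S)$. Hence $\mathbf Z_g$ is a random element of $\mathcal E$ whose total increment is always $g$.

**Proposition 3.6.** *If $\theta$ is admissible and $\|g\|\le1/2$, then*
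$$\|\nu_g-\tau_g\|\le C\|g\|^3. \tag{3.8}$$
*Moreover, for every $a>0$,*
$$\mathbb E\|\mathbf Z_g\|_p^p\le C\|g\|^p,\qquad\mathbb Ee^{a\Psi(\mathbf Z_g)}\le1+C_a\|g\|^p. \tag{3.9}$$

*Proof.* Note that $\theta\le\mathrm{Id}$. Put $\Xi=1+\Psi(\mathbf W)$. By Lemma 2.4(b) and (c),
$$\Psi(\mathbf Z^y)\le C(|y|+\Xi).$$
So for $u\in\mathcal N_c$, the function $v(y)=\mathbb Eu(\mathbf Z^y)$ is continuous and grows at most exponentially.

Let $\zeta,\zeta'$ be standard normal variables, independent of each other and of $W$. Then $\beta^{y+\zeta}$ is a Brownian motion with drift $y$. By (3.5),
$$\mathbb Ev(y+\zeta)=H(yx,x\otimes x,\theta)=U(yx,S).$$

The function $\tilde v(y)=\mathbb EU((y+i\zeta')x,S)$ also grows at most exponentially. It satisfies the same identity, by the mean value property of $U$ and the rotation invariance of $\zeta+i\zeta'$. Thus the two-sided Laplace transform of $(v-\tilde v)(y)e^{-y^2/2}$ vanishes, and $v=\tilde v$. In particular,
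$$\mathbb Eu(\mathbf Z^1)=\mathbb E\,U\big((1+i\zeta)x,S\big).$$

We expand $U$ at the origin. Since
$$\mathbb E(1+i\zeta)=1,\qquad\mathbb E(1+i\zeta)^2=0,$$
the term that is quadratic in $x$ disappears. By Lemma 3.5(a) and Cauchy's estimates, the law of $\mathbf Z^1$ equals
$$\mathrm{ev}+U'(0)(x,S)+O\big(|x|^3+|x||S|+|S|^2\big)\quad\text{in }\mathcal M_c.$$
Similarly, $Q(A)=\mathrm{ev}+Q'(0)A+O(|A|^2)$. Take the tensor product of these two expansions. Since $|x|\le\|g\|$ and $|S|,|A|\le\|g\|^2$, Lemma 3.2 gives (3.8).

For (3.9), observe that $\mathbf Z_g$ is the dilation by $2\|g\|\le1$ of some $\mathbf Z_{g'}$ with $\|g'\|=1/2$. We have $\Psi(\mathbf Z_{g'})\le C\Xi$, and so $\|\mathbf Z_{g'}\|_p\le C\Xi$. Therefore
$$\Psi(\mathbf Z_g)\le C\Xi,\qquad\Psi(\mathbf Z_g)\le\|\mathbf Z_g\|_p^p\le C\|g\|^p\Xi^p.$$
Conclude using $e^y\le1+ye^y$ and Lemma 2.5. ∎

### 3.4. The closure of the signature payoffs

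Let $J_0,\dots,J_n$ be the partition of $[0,1]$ into $n+1$ equal intervals. For a neutral payoff $F$, apply Lemma 3.2 on these intervals and define
$$a_{w_0,\dots,w_n}=(D_{w_0}\otimes\dots\otimes D_{w_n})F,\qquad\pi_n(F)=n!\sum_{|w_0|,\dots,|w_n|\le2}a_{w_0,\dots,w_n}\;w_00w_10\cdots0w_n. \tag{3.10}$$
The coefficients are mixed derivatives of $F$ at the constant path, of order at most one in each interval. They are real when $F$ is real.

**Theorem 3.7.** *Let $2<p<3$, let $\mathcal E$ be $\mathscr V$ or $\mathscr V_+$, and let $F$ be a tempered payoff on $\mathcal E$. The following are equivalent.*

*(i) For every compact $\mathcal K\subset\mathcal E$ and every $\epsilon>0$, there is a weighted word $\pi$ with*
$$\sup_{\mathbf X\in\mathcal K}|F(\mathbf X)-\langle\pi,\hat{\mathbf X}\rangle|<\epsilon.$$

*(ii) $F$ is volatility-neutral.*

*In that case $\langle\pi_n(F),\hat{\mathbf X}\rangle\to F(\mathbf X)$ uniformly on every compact subset of $\mathcal E$, and*
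$$\sup_n|\langle\pi_n(F),\hat{\mathbf X}\rangle|\le\|F\|_c\,e^{C\Psi(\mathbf X)}, \tag{3.11}$$
*where $C$ depends only on $c,p,d$.*

*Proof.* Assume (i), and fix $\mathbf X$, $J$ and $\Gamma$. Let $\mathbf M^R$ be $\mathbf B(0,\Gamma,\Gamma)$, stopped when its $\alpha$-Hölder norm reaches $R$. Every iterated Itô integral of $(t,M^R)$ that contains a price letter has mean zero. By Chen's identity, every signature payoff therefore satisfies (3.1) with $\mathbf M^R$ in place of $\mathbf B(0,\Gamma,\Gamma)$.

The paths $\mathbf X[J\leftarrow\mathbf M^R]$ and $\mathbf X[J\leftarrow\mathbf 1]$ lie in one compact subset of $\mathcal E$. So $F$ satisfies the same identity. Letting $R\to\infty$ and using dominated convergence gives (ii).

Now assume (ii), with $F\in\mathcal N_c$. It suffices to prove the last two assertions. For $\mathbf X\in\mathcal E$, let $g_i$ be its increment over $J_i$, and set
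$$F_n(\mathbf X)=(\tau_{g_0}\otimes\dots\otimes\tau_{g_n})F=\sum a_{w_0,\dots,w_n}\prod_i\langle w_i,g_i\rangle.$$

*Step 1: a bound that is uniform in $n$.* Call $i$ *small* if $\|g_i\|\le1/2$, and *large* otherwise. Obtain $\mathbf Y$ from $\mathbf X$ by inserting independent copies of $\mathbf Z_{g_i}$ in the small intervals. Then $\mathbf X$ and $\mathbf Y$ have the same increment over every $J_i$.

We have $\sum_{i\text{ small}}\|g_i\|^p\le\Psi(\mathbf X)$. So Lemma 2.4(a), (d) and (3.9) give
$$\mathbb Ee^{2c\Psi(\mathbf Y)}\le e^{C\Psi(\mathbf X)}\prod_{i\text{ small}}(1+C\|g_i\|^p)\le e^{C'\Psi(\mathbf X)}. \tag{3.12}$$

For small $i$, write $\tau_{g_i}=\nu_{g_i}+R_i$. Expanding by multilinearity, we get
$$F_n(\mathbf X)=\sum_{I\subset\{\text{small }i\}}\mathbb E\Big[\Big(\bigotimes_{i\in I}R_i\otimes\bigotimes_{i\text{ large}}\tau_{g_i}\Big)F(\mathbf Y)\Big], \tag{3.13}$$
where each factor acts on its own interval $J_i$. By (3.2) and (3.8),
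$$|F_n(\mathbf X)|\le\|F\|_c\,\mathbb Ee^{c\Psi(\mathbf Y)}\prod_{i\text{ small}}(1+C\|g_i\|^3)\prod_{i\text{ large}}C(1+\|g_i\|)^2.$$
The first product is at most $e^{C\Psi(\mathbf X)}$, because $p<3$. There are at most $2^p\Psi(\mathbf X)$ large indices, and $\|g_i\|\le1+\Psi(\mathbf X|_{J_i})$. So the second product obeys a bound of the same form. Hence
$$|F_n(\mathbf X)|\le\|F\|_c\,e^{C\Psi(\mathbf X)}. \tag{3.14}$$

*Step 2: if $\mathbf X^n\to\mathbf X$ in $\mathcal E$, then $F_n(\mathbf X^n)\to F(\mathbf X)$.* Apply Step 1 to $\mathbf X^n$, and call the resulting random path $\mathbf Y^n$. By Lemma 2.2,
$$\epsilon_n:=\sum_i\|g_i\|^p\le m_{\mathbf X^n}\big(\tfrac1{n+1}\big)\to0.$$
So for large $n$ all indices are small, and the term $I=\emptyset$ in (3.13) is $\mathbb EF(\mathbf Y^n)$. The sequence $\Psi(\mathbf X^n)$ is bounded. Estimating the other terms as before, we obtain
$$|F_n(\mathbf X^n)-\mathbb EF(\mathbf Y^n)|\le\|F\|_c\,e^{C\Psi(\mathbf X^n)}\big(e^{C\epsilon_n}-1\big)\to0.$$

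Put $\eta_n=\sum_i\omega_{\mathbf Y^n}(J_i)$. By (3.9), $\mathbb E\eta_n\le C\epsilon_n$. Thus every subsequence has a further subsequence along which $\eta_n\to0$ almost surely.

Along it, $\mathbf Y^n\to\mathbf X$ uniformly, because $\mathbf Y^n$ and $\mathbf X^n$ have the same increments between grid points. Lemma 2.4(d) also gives $m_{\mathbf Y^n}(\delta)\le C(m_{\mathbf X^n}(\delta)+\eta_n)$. By Lemma 2.2, we conclude that $\mathbf Y^n\to\mathbf X$ in $\mathcal E$, in probability.

By (3.12), the variables $F(\mathbf Y^n)$ are bounded in $L^2$. Hence $\mathbb EF(\mathbf Y^n)\to F(\mathbf X)$.

*Step 3: from increments to the signature.* Let $t_1<\dots<t_n$ be the order statistics of $n$ independent uniform points in $[0,1]$. Let $\lambda_n$ be the piecewise linear time change with $\lambda_n(i/(n+1))=t_i$. The order statistics have constant density $n!$ on the simplex, so (2.1) gives
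$$\langle\pi_n(F),\hat{\mathbf X}\rangle=\mathbb E\,F_n(\mathbf X\circ\lambda_n).$$
Since $\Psi$ is invariant under time changes, (3.11) follows from (3.14).

By the Glivenko–Cantelli theorem, $\lambda_n$ converges uniformly to the identity, almost surely. If $\mathbf X^n\to\mathbf X$, it follows that $\mathbf X^n\circ\lambda_n\to\mathbf X$. Step 2 and bounded convergence give
$$\langle\pi_n(F),\hat{\mathbf X}^n\rangle\to F(\mathbf X).$$
As this holds for every convergent sequence, the convergence is uniform on compact sets. ∎

## 4. Stochastic market prices and the expected signature

By an *Itô model* we mean a process
$$X_t=\int_0^tb_r\,dr+\int_0^t\sigma_r\,dW_r$$
on some filtered probability space, with $b$ and $\sigma$ bounded and progressively measurable. It is a *Bachelier model* if $b$ and $\sigma$ are deterministic step functions. We write $\mathbf X\in\mathscr V_+$ for the Itô lift, and call $\mathbb EF(\mathbf X)$ the price of $F$. Drifts are allowed because $X$ may be a log-price, a temperature or a power spot price.

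**Lemma 4.1.** *In every Itô model, $\mathbb Ee^{c\Psi(\mathbf X)}<\infty$ for all $c>0$.*

*Proof.* Set the coefficients to zero after time $1$. Let $T_0=0$ and
$$T_{j+1}=\inf\{t>T_j:\omega_{\mathbf X}([T_j,t])=1\}.$$
On $\{T_j<\infty\}$, the $\alpha$-Hölder norm of $\mathbf X$ on $[T_j,T_j+1]$ has bounded conditional moments given $\mathcal F_{T_j}$. This follows from the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion [FH20, Theorem 3.1]. Hence
$$\mathbb P(T_{j+1}-T_j\le\delta\mid\mathcal F_{T_j})\le C\delta^{\alpha p}\qquad(\delta\le1).$$

For every $\epsilon>0$, there is therefore an $r$ with $\mathbb E[e^{-rT_{j+1}}\mid\mathcal F_{T_j}]\le\epsilon e^{-rT_j}$. It follows that $\mathbb P(T_n\le1)\le e^r\epsilon^n$. On $\{T_n>1\}$ we have $\Psi(\mathbf X)\le2n$, by Lemma 2.4(a). ∎

**Theorem 4.2.** *Let $2<p<3$, and let $F$ be a tempered payoff on $\mathscr V_+$. The following are equivalent.*

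*(i) $F$ is volatility-neutral.*

*(ii) There are weighted words $\pi_n$ such that $\langle\pi_n,\hat{\mathbf X}\rangle\to F(\mathbf X)$ in $L^q$, for all $1\le q<\infty$ and in every Itô model. In particular,*
$$\mathbb EF(\mathbf X)=\lim_n\langle\pi_n,\mathbb E\hat{\mathbf X}\rangle.$$

*(iii) Any two Itô models with the same expected signature give $F$ the same price.*

*(iv) For each drift $b$, the price of $F$ in the Bachelier model $(b,\sigma)$ does not depend on $\sigma$.*

*Proof.* If (i) holds, take $\pi_n=\pi_n(F)$. Then (ii) follows from Theorem 3.7, Lemma 4.1 and dominated convergence. Clearly (ii) implies (iii).

In a Bachelier model, take expectations in $d\hat{\mathbf X}_{0,t}=\hat{\mathbf X}_{0,t}\otimes d\hat X_t$. This shows that $\mathbb E\hat{\mathbf X}$ is the signature of $(t,\int_0^tb_r\,dr)$. Thus (iii) implies (iv).

Assume (iv), and fix $J$ and $\Gamma$. Let $\Phi(\mathbf X)$ be the difference between the two sides of (3.1). It is a tempered payoff. Its price in a Bachelier model $(b,\sigma)$ is a difference of two Bachelier prices of $F$ with the same drift, namely $b$ outside $J$ and $0$ on $J$. Hence all Bachelier prices of $\Phi$ vanish.

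Fix a step function $\sigma$ with invertible values, and let $\mathbf X$ be the lift in the model $(0,\sigma)$. By the Cameron–Martin formula, $\Phi(\mathbf X)$ is orthogonal to $\exp(\int h\cdot dW)$ for every step function $h$. These variables span a dense subspace of $L^2$, so $\Phi(\mathbf X)=0$ almost surely.

The support of the Stratonovich Brownian rough path in $p$-variation is the set of all geometric rough paths [LQZ02; FV10, Chapter 13]. Apply this on each interval where $\sigma$ is constant. By continuity, $\Phi$ vanishes on every element of $\mathscr V_+$ with bracket $\int\sigma\sigma^\top dt$.

As $\sigma$ varies, these elements are dense in $\mathscr V_+$. To see this, keep the geometric part $\mathbb X+\frac12[\mathbf X]$ of a given path, and replace the bracket by a piecewise linear interpolation plus $\epsilon t\,\mathrm{Id}$. As the mesh and $\epsilon$ tend to zero, the new brackets converge uniformly with bounded length, and hence in $p/2$-variation. Therefore $\Phi=0$, which is (i). ∎

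We complement this with a simpler dual statement. Suppose that $\sigma\sigma^\top\le\kappa\,\mathrm{Id}$ for a constant $\kappa$. With an independent Brownian motion $W'$, raise the volatility to this cap by setting
$$X^\kappa_t=X_t+\int_0^t(\kappa\,\mathrm{Id}-\sigma_r\sigma_r^\top)^{1/2}\,dW'_r.$$

**Theorem 4.3.** *Two Itô models $X$ and $Y$ with the common volatility cap $\kappa$ have the same expected signature if and only if $X^\kappa$ and $Y^\kappa$ have the same law.*

*Proof.* Let $\mathbb E'$ denote integration over $W'$. It annihilates integrals against $W'$. By the stochastic Fubini theorem, it commutes with integrals against $dt$ and $dW$. Induction on $w$ gives
$$\mathbb E'\langle w,\hat{\mathbf X}^\kappa_{0,t}\rangle=\langle w,\hat{\mathbf X}_{0,t}\rangle.$$
So $X$ and $X^\kappa$ have the same expected signature. This proves the "if" part.

For the converse, let $\phi:[0,1]\to\mathbb R^d$ be a polynomial. By the product rule, multiplying $\langle w,\hat{\mathbf X}^\kappa_{0,t}\rangle$ by $t$ amounts to inserting the letter $0$ into $w$ in all possible ways. Hence the $n$-fold iterated Itô integral of $Z=\int\phi\cdot dX^\kappa$ is a signature payoff, with weights depending only on $\phi$ and $n$.

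This integral is the coefficient of $z^n$ in $\exp(zZ_1-z^2[Z]_1/2)$, and $[Z]_1=\kappa\int_0^1|\phi|^2dt$ is deterministic. So the expected signature determines all moments of $Z_1$. Since $Z_1$ has Gaussian tails, it determines the law of $Z_1$.

Polynomials are dense in $L^2([0,1])$, so the same holds for step functions $\phi$. The Cramér–Wold theorem now determines the law of $X^\kappa$. ∎

## 5. Approximation of exotic derivatives

The explicit form of (3.10) shows that neutral payoffs are rigid.

**Corollary 5.1.** *Let $F$ be a tempered payoff on $\mathcal E$ that is a uniform limit of signature payoffs on every compact set.*

*(a) If $F$ vanishes in a neighbourhood of the constant path, then $F=0$.*

*(b) If $|F(\mathbf X)|\le C(1+\|\mathbf X\|_p)^\gamma$ with $\gamma\ge0$, then each $\pi_n(F)$ contains only words with at most $\gamma$ price letters. In particular, $F$ is an affine function of $X$ if $\gamma<2$, and is constant if $\gamma<1$.*

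*Proof.* By Theorem 3.7, $F$ is neutral and is the limit of the payoffs given by (3.10). In (a), all the coefficients in (3.10) vanish, since they are derivatives at the constant path.

For (b), let $F_r(\mathbf X)=F(1,rX,r^2\mathbb X)$ with $r\ge1$. This payoff is neutral, and $\|F_r\|_1\le Cr^\gamma$ by Lemma 2.4(b). Its coefficients are
$$r^{|w_0|+\dots+|w_n|}a_{w_0,\dots,w_n},$$
and by (3.2) they are $O(r^\gamma)$. Let $r\to\infty$. Finally, words with at most one price letter give affine functions of $X$, and words with none give constants. ∎

**Example 5.2 (Options).** Asian calls, spread options and lookback calls on $X$ grow linearly and are not affine. So they are not limits of Itô signature payoffs. Neither is any non-constant bounded continuous payoff.

The quanto options of [BHS24, Section 5] are excluded by Lemma 3.4. They vanish on an open set of straight lines but not on all straight lines, so they are not entire. For all these contracts, an enlargement of the features as in [BHS24, CKP26] cannot be avoided.

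**Example 5.3 (Claims on price and realized variance).** Let $F(\mathbf X)=f(X_1,[\mathbf X]_{0,1})$, where $f$ is continuous and $|f(x,\theta)|\le Ce^{C(|x|+|\theta|)}$. The bracket is additive, so the partition used in Lemma 2.4(b) shows that $F$ is tempered. By Theorem 3.7, $F$ is a limit of signature payoffs exactly when
$$\mathbb Ef(x+\Gamma^{1/2}W_1,\theta+\Gamma)=f(x,\theta)$$
for all $x$, all admissible $\theta$ and all $\Gamma\ge0$. For $d=1$ this is the equation $\partial_\theta f+\frac12\partial_x^2f=0$, which also underlies Bick's hedging strategies based on quadratic variation [Bic95].

**Example 5.4 (Replication is not enough).** For $d=1$, the payoff $F=\int_0^1X_t^2\,dX_t$ is the gain of a model-free trading strategy. Its price is zero in every driftless Itô model. With constant drift $b$ and volatility $\sigma$, its price is
$$\frac{b^3}3+\frac{b\sigma^2}2.$$
So $F$ is not a limit of signature payoffs. This shows that the drifts in Theorem 4.2(iv) cannot be omitted.

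## 6. Conclusion

For $2<p<3$ and tempered payoffs, the limits of Itô signature payoffs are exactly the volatility-neutral payoffs. On paths with non-decreasing bracket, this can be tested in Bachelier models. When the test is passed, (3.10) gives a single expansion that converges in every Itô model with bounded coefficients. When it fails, two Bachelier models share an expected signature and disagree on the price.

Three questions are not settled here. The first is whether the growth condition can be removed, once neutrality is formulated with stopped noise. The second is to describe the closure on a single given compact set, where it can be larger. The third is the range $p\ge3$, where the third-order errors in Proposition 3.6 are no longer negligible in general and further levels of the rough path enter.
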